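# A Short Proof for Asynchronous Active Recommendation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players has an unknown binary grade for each of $n$ objects. Players learn grades by costly probes, share results on a free billboard, and move in an order fixed in advance by an adversary. Awerbuch, Nisgav and Patt-Shamir proved that a group with identical grades can reconstruct them at polylogarithmic overhead, provided it gets a large enough share of the steps. We give a short proof of this theorem, using an algorithm with no popularity thresholds and no estimate of that share. For a suitable $W=O(n\log^2 n/\alpha)$, if the group takes $W$ of the first $W/\alpha$ steps, then with probability at least $1-1/n$ its members take at most $W$ steps with an incorrect output. The only probabilistic tool is a union bound. We also derive the approximate version, for groups whose grades differ in a known, polylogarithmic number of objects.

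## 1 Introduction

People with the same taste can divide the cost of trying out a large collection of products, if they can recognize each other's reports. A standard abstraction of this problem [6, 5] has $n$ players and $m$ objects. A player pays one unit to *probe* an object and learn whether he likes it, and he may publish what he learns on a *billboard*. Nobody knows in advance who shares his taste. We want each player to learn all his grades while probing few objects himself.

**Existing work.** Three papers lead directly to this one.

- *Synchronous reconstruction.* Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle [3] recover exact preferences by recursively halving the players and the objects.
- *Approximate reconstruction.* Alon, Awerbuch, Azar and Patt-Shamir [2] handle similar tastes, still synchronously, by partitioning the objects at random.
- *Asynchronous reconstruction.* Awerbuch, Nisgav and Patt-Shamir [4] allow an arbitrary oblivious schedule. For $m=n$, they bound the work of a group that has an $\alpha$ fraction of the steps by $(1+8/\alpha)\,33nI\log^2 n$. Here $I\ge\log(1/\alpha)$ is the number of guesses for $\alpha$ that their algorithm runs in parallel [4, Theorems 1 and 4].

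The proof in [4] is the only one we know for the asynchronous theorem. It uses concentration bounds to divide the probes among guesses and tree nodes. It then shows by induction that correct vectors become popular, and ends with an analysis of an epidemic that spreads the answer.

**Our contribution.** We keep the tree and the basic job of [4], and change how jobs are handed out. Jobs come in *rows*, each containing one job per tree node in random order, and jobs in later rows last longer. A job then always has time to examine *every* candidate vector, so one correct candidate is enough. This removes the popularity thresholds, the guesses, the concentration bounds and the epidemic.

**Theorem 1.** *Let $m=n\ge2$. There is an algorithm with the following property for every $0<\alpha\le1$ and a suitable $W=O(n\log^2 n/\alpha)$. Fix a schedule in which a set $P$ of players with identical preferences takes at least $W$ of the first $W/\alpha$ steps. With probability at least $1-1/n$, the members of $P$ take at most $W$ steps with an incorrect output during the entire execution. Moreover, each member is correct once he has taken $O(\log n/\alpha)$ steps beyond that prefix. A correct output never changes.*

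For $\alpha=\tilde\Omega(1)$ the work is $\tilde O(m)$, which is the main theorem of [4]. For general $\alpha$ we obtain their quantitative bound without the factor $I$. Nothing can be promised to a player who is not scheduled, so we measure stabilization by the steps of players who are still wrong, as does [4, Lemma 7].

The approximate theorem, whose proof is omitted in [4], follows from the exact one.

**Theorem 2.** *Let $m=n\ge2$, and let an integer $D\ge1$ be given. There is an algorithm with the following property for every $0<\alpha\le1$ and a suitable $W=O(D^2n\log^3 n/\alpha)$. Fix a schedule in which a set $P$ of players, whose preferences are pairwise within distance $D$, takes at least $W$ of the first $W/\alpha$ steps. With probability $1-O(D^2/n)$, the members of $P$ take $O(W(1+D/\log n))$ steps with more than $2D$ errors in their output. An output with at most $2D$ errors keeps this property.*

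Besides the tree and the job, we take from [4] the observation that each player has at most one job in progress at any boundary in time. Letting asynchronous processors pick their tasks at random is an older idea; see Martel, Park and Subramonian [7]. The union bound in Lemma 4 is a delay-sequence argument, a technique from packet routing [1, 8]. All the lemmas we use are proved below.

**Organization.** Section 2 gives the model and a selection procedure. Section 3 proves Theorem 1, and Section 4 deduces Theorem 2.

## 2 Preliminaries

**Model.** Player $p$ has a preference vector $v(p)\in\{0,1\}^m$ and maintains an output $g(p)$, initially zero. A *schedule* is an infinite sequence of players. The schedule and the preferences are fixed before any coin is tossed. Steps occur one at a time. In a step, the scheduled player may read the billboard, probe one object, and write on the billboard. We charge one probe for every step, even an idle one.

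**Comments.** As in the analysis of [4], all players follow the algorithm's rules for timing and random choices. Players outside the group under consideration may lie about their grades, and we assume nothing about the vectors they post.

We allow $m\ne n$. Put
$$N=\max\{n,m\}\ge2,\qquad h=\lceil\log(N+1)\rceil\ge2 .$$
By adding dummy objects that everybody grades $0$, we may assume that there are exactly $N+1$ objects.

**Notation.** Logarithms are binary, $\mathrm{dist}$ is Hamming distance, and $v|_A$ is the restriction of $v$ to a set $A$ of objects. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

### 2.1 Building Block: Algorithm SCAN

The following is a sequential form of exact selection [3, 4]. Its inputs are a vector $u$ and a list $L$ of vectors, all on the same set $A$ of objects.

```
SCAN(u, L)
  For each entry z of L, in order:
    if z ≠ u, probe the first object on which z and u differ,
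    and set u ← z if z is right about that object.
  Return u.
```

**Lemma 1.** *When $p$ runs SCAN, he makes at most one probe per entry. If $u=v(p)|_A$ at some point, then $u$ does not change again. If the $j$th entry is $v(p)|_A$, then $u=v(p)|_A$ after at most $j$ probes.*

*Proof.* The vector $v(p)|_A$ is right about every object, so it wins every comparison in which it takes part. ∎

## 3 Exact Preference Reconstruction

**The tree.** Place the objects at the leaves of a balanced binary tree. It has $N$ internal nodes and height $h$. We identify a node with the set of objects below it. Each node $x$ has a list $L(x)$ of candidate vectors on the billboard, and entries are only ever appended. The list of a leaf is $(0,1)$, and the list of an internal node is initially empty. A player who can find his true grades in the lists of both children of $x$ can concatenate them and post his true grades for $x$.

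**Main ideas.** After $T$ steps there will be $O(\sqrt{T/N})$ rows, which bounds both the length of a list and the length of a job. We show that $O(Nh)$ jobs by a group suffice to bring its vector to the root. These jobs cost $O(h\sqrt{NT})$ steps. That is less than the group's share $\alpha T$ once $T$ exceeds a constant times $Nh^2/\alpha^2$.

### 3.1 The Algorithm

In Algorithm EXACT, every player executes jobs one after another, forever. Number the jobs of all players in the order in which they start. The first $N$ jobs form *row* 1, the next $N$ form row 2, and so on. A job in row $i$ lasts exactly $3i$ steps of its owner.

```
JOB          // executed by player p, in row i
(1) Choose x uniformly among the internal nodes not yet chosen in
    row i, and announce the choice. Let x0, x1 be its children.
    Copy the current lists L(root), L(x0), L(x1).
(2) Run SCAN(g(p), L(root)), updating g(p) in place.
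(3) u0 ← SCAN(0, L(x0));  u1 ← SCAN(0, L(x1)).
(4) Idle until step 3i of the job. In that step, append the
    concatenation of u0 and u1 to L(x).
```

Line (1) is free, and is carried out at the beginning of the job's first step. The scans use the copied lists.

Each row adds at most one entry to each list. Hence a job in row $i$ sees at most $i$ entries at any internal node. Scanning a leaf's list from $0$ takes one probe. So the three scans fit into $3i$ steps.

### 3.2 Analysis

Fix a schedule and a set $P$ of players with common vector $v_P$. A *$P$-job* is a job owned by a member of $P$.

The length of a job depends only on its row. Therefore **the schedule alone determines the owner, the row, and the first and last step of every job.** The coins decide only which node each job gets. They do so by a uniformly random bijection in each row, independently of the other rows.

**Lemma 2.** *If $G$ rows have been opened in the first $T$ steps, then $G\le2+\sqrt{2T/(3N)}$.*

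*Proof.* Assume $G\ge2$. All jobs of rows $1,\dots,G-1$ have started, and at most $n\le N$ of them are unfinished. Discarding the $N$ longest gives
$$T\ge 3N\bigl(1+2+\dots+(G-2)\bigr)\ge\tfrac32N(G-2)^2.\qquad∎$$

Group consecutive rows into *rounds*, closing a round at the first row that brings its number of $P$-jobs to at least $4N$. Thus every round, closed or not, has fewer than $5N$ $P$-jobs. A round *ends* with the step in which its last job starts.

Call a $P$-job *good* if it is finished by the end of its round. The rounds and the good jobs are determined by the schedule. A round *hits* a node $x$ if one of its good jobs gets $x$, and otherwise it *misses* $x$.

**Lemma 3.** *A round that ends misses any given internal node with probability at most $e^{-3}$. Such events for distinct rounds are mutually independent.*

*Proof.* At most $n\le N$ jobs are unfinished when the round ends, so it has at least $3N$ good jobs. If $a_i$ of them lie in row $i$, the probability of a miss is
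$$\prod_i(1-a_i/N)\le e^{-\sum_i a_i/N}\le e^{-3}.$$
Distinct rounds consist of distinct rows, which gives independence. ∎

**Lemma 4.** *Suppose that round $2h$ ends. With probability at least $1-2^{-h}$, the list $L(\mathrm{root})$ contains $v_P$ at that time.*

*Proof.* Say that $x$ is *solved at $r$* if $L(x)$ contains $v_P|_x$ at the end of round $r$, where $r=0$ means the start of the execution. Leaves are solved at $0$, and solved nodes stay solved. By Lemma 1:

> (∗) If both children of $x$ are solved at $r-1$ and round $r$ hits $x$, then $x$ is solved at $r$.

Indeed, the good job at $x$ copies the lists after round $r-1$ ends, and posts by the end of round $r$.

Suppose that the root is unsolved at $2h$. Put a token on the root and move it for $r=2h,2h-1,\dots,1$, so that before move $r$ its node is unsolved at $r$.

- If round $r$ misses the token's node, the token stays. That node is also unsolved at $r-1$.
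- If round $r$ hits the node, the token descends to a child that is unsolved at $r-1$. Such a child exists by (∗).

The token never reaches a leaf. So it descends fewer than $h$ times, and stays more than $h$ times.

Record the moves as a word in $\{\text{stay},\text{left},\text{right}\}^{2h}$. The word determines the token's position before every move. Hence a fixed word can arise only if more than $h$ specified rounds each miss a specified internal node. By Lemma 3, this has probability at most $e^{-3h}$. Summing over all words, the root is unsolved with probability at most
$$3^{2h}e^{-3h}=(9/e^3)^h<2^{-h}.\qquad∎$$

It remains to count steps.

**Theorem 3.** *Let $P$ have common vector $v_P$, and let $0<\alpha\le1$. Suppose that $P$ takes $w$ of the first $T$ steps, where $w\ge\alpha T$ and $w\ge750Nh^2/\alpha$. Under Algorithm EXACT a correct output never changes, and with probability at least $1-2^{-h}$ all of the following hold.*

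*(a) After step $T$, the vector $v_P$ is among the first $w/(31Nh)$ entries of $L(\mathrm{root})$.*

*(b) In the entire execution, the members of $P$ take at most $w$ steps with an incorrect output.*

*(c) Each member is correct once he has taken $w/(7Nh)$ steps after step $T$.*

*Proof.* Correct outputs persist by Lemma 1. Let $G$ be the number of rows opened in the first $T$ steps. The hypotheses give $T\le w^2/(750Nh^2)$ and $w\ge750Nh^2\ge1500Nh$. By Lemma 2,
$$G\le\frac{w}{750Nh}+\frac{w}{33Nh}<\frac{w}{31Nh}.$$

The first $2h$ rounds contain at most $10Nh$ $P$-jobs, and a job started by step $T$ lasts at most $3G$ steps. If round $2h$ had not ended by step $T$, we would have $w\le30NhG<w$. So it has ended by then. By Lemma 4, with probability at least $1-2^{-h}$ the list $L(\mathrm{root})$ contains $v_P$ at the end of that round. At that time it has at most $G$ entries, which proves (a).

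Assume this event. By Lemma 1, any $P$-job that starts after round $2h$ makes its owner correct within its first $G$ steps, through line (2). So a step with an incorrect output either belongs to a $P$-job of the first $2h$ rounds, or is among the first $G$ steps of its owner's first later job. The number of such steps is at most
$$10Nh\cdot3G+nG\le31NhG<w,$$
which proves (b).

For (c), a member needs at most $3G$ steps to finish the job he holds at step $T$, and at most $G$ steps of the next one. Finally, $4G<w/(7Nh)$. ∎

Theorem 1 follows by taking $W=\lceil750Nh^2/\alpha\rceil$ and letting step $T$ be the $W$th step of $P$.

*Remark.* For $m=n$ our bound is $(750+o(1))\,n\log^2n/\alpha$, while that of [4] exceeds $264\,I\,n\log^2n/\alpha$. Ours is therefore smaller for large $n$ whenever $I\ge3$. For $I<3$ our constant is larger. The argument of [4] does not reach that range, since it uses the guess with index $\lceil\log(8\log n/\alpha)\rceil$ and so needs $I$ to be at least this number.

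## 4 Approximate Preference Reconstruction

Now let the vectors of $P$ be pairwise within distance $D$, for a known integer $D\ge1$. Following [2, 4], we split the objects at random into parts on which many members agree exactly, and run the exact algorithm on each part. Using $O(D^2)$ parts, rather than their $O(D^{3/2})$, allows a shorter argument.

### 4.1 Algorithm

Put $s=11D^2$ and $M=hs$. The players share $h$ independent random partitions of the objects. In partition $k$, each object independently joins one of the parts $A_{k,1},\dots,A_{k,s}$, chosen uniformly.

For each of the $M$ parts there is an independent copy of EXACT, padded with dummies to $N+1$ objects. We use only its root list $L_{k,j}$, with entries restricted to $A_{k,j}$.

Vectors are compared by a two-candidate version of the selection procedure of [2]. The procedure $\mathrm{DUEL}(u,z)$ probes the first $4D+1$ objects on which $u$ and $z$ differ, or all of them if there are fewer. It returns the vector with fewer errors on these objects, preferring $u$ in a tie. It is padded to exactly $4D+1$ steps.

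In Algorithm APPROX, each player deals his even-numbered steps cyclically to the $M$ copies. He spends his odd-numbered steps repeating the following pass, with private vectors $u_{k,j}$ on $A_{k,j}$ that are initially zero.

```
PASS
(1) For each (k,j): if L[k,j] has an entry that p has not yet read,
    take the first such entry z and set u[k,j] ← DUEL(u[k,j], z).
(2) For each k: g(p) ← DUEL(g(p), concatenation of u[k,1],...,u[k,s]).
```

A pass is completed within $2(M+h)(4D+1)\le20MD$ steps of the player.

### 4.2 Analysis

**Lemma 5.** *If $u$ or $z$ has at most $2D$ errors, then DUEL returns one of the two with the least number of errors.*

*Proof.* If they differ on at most $4D+1$ objects, all of these are probed and the comparison is exact. Otherwise, a vector with at most $2D$ errors is right on at least $2D+1$ of the probed objects. It wins, and its rival has more than $2D$ errors. ∎

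Suppose that $P$ takes $w>0$ of the first $T$ steps. Give each $p\in P$ a *weight* equal to his share of these $w$ steps, and let $c$ be the coordinatewise weighted majority of the vectors $v(p)$. Call a partition *successful* if, for each of its parts, members of total weight at least $1/4$ agree with $c$ on the whole part.

**Lemma 6.** *Every $p\in P$ has $\mathrm{dist}(v(p),c)\le2D$. Each partition is successful with probability at least $1/2$.*

*Proof.* Let $f_o\le1/2$ be the weight of the members who disagree with $c$ on object $o$. Then $\sum_of_o$ is the weighted mean distance from $c$ to the members. The majority minimizes this mean, and any member's vector achieves at most $D$, so $\sum_of_o\le D$. Averaging the inequality
$$\mathrm{dist}(v(p),c)\le D+\mathrm{dist}(v(q),c)$$
over $q\in P$ proves the first claim.

Let $Z$ be the sum of $f_of_{o'}$ over ordered pairs of distinct objects in a common part. Then $\mathbb E Z\le D^2/s=1/11$. If the partition is unsuccessful, some part $A$ has $F=\sum_{o\in A}f_o>3/4$, and so
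$$Z\ge F^2-\sum_{o\in A}f_o^2\ge F^2-F/2>3/16.$$
By Markov's inequality this has probability at most $16/33<1/2$. ∎

**Theorem 4.** *Let the vectors of $P$ be pairwise within distance $D$, and let $0<\alpha\le1$. Suppose that $P$ takes $w$ of the first $T$ steps, where $w\ge\alpha T$ and $w\ge16^2\cdot750\,MNh^2/\alpha$. Under Algorithm APPROX, an output with at most $2D$ errors keeps this property. With probability at least $1-(s+1)2^{-h}$, every member has such an output once he has taken $2Dw/(Nh)$ steps after step $T$.*

*Proof.* The first claim follows from Lemma 5. By Lemma 6, some partition is successful except with probability $2^{-h}$. Condition on the partitions, and fix a successful one, $k$.

Consider a part $A=A_{k,j}$, and let $Q\subseteq P$ consist of the members who agree with $c$ on $A$. A player who takes $t$ steps gives between $t/(2M)-1$ and $t/(2M)+1$ of them to the copy for $A$. Suppose that during the first $T$ steps this copy receives $T'$ steps, $w'$ of them from $Q$. Since $T\ge w\ge16Mn$,
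$$T'\le\frac{T}{2M}+n\le\frac TM,\qquad \frac{w}{16M}\le\frac{w}{8M}-n\le w'\le\frac{w}{2M}+n\le\frac wM .$$

The copy's schedule is determined by the original schedule, so Theorem 3 applies to it, with $Q$ and $\alpha/16$ in place of $P$ and $\alpha$. Put $B=w/(31MNh)\ge1$. Except with probability $s2^{-h}$, for every $j$ the vector $c|_{A_{k,j}}$ is among the first $B$ entries of $L_{k,j}$ after step $T$.

Assume this, and let $p\in P$ finish his current pass and $\lfloor B\rfloor$ more. This takes at most $40MDB\le2Dw/(Nh)$ of his steps. By line (2) of the last of these passes, each $u_{k,j}$ has met $c|_{A_{k,j}}$ in a duel. By Lemmas 5 and 6, from that duel on it has no more errors than $c|_{A_{k,j}}$. The concatenation therefore has at most $\mathrm{dist}(c,v(p))\le2D$ errors. By Lemma 5, so does $g(p)$ after line (2). ∎

For Theorem 2, take $W=\lceil16^2\cdot750\,MNh^2/\alpha\rceil$ and let step $T$ be the $W$th step of $P$. The members then take at most $W+2nDW/(Nh)\le W(1+2D/h)$ steps with more than $2D$ errors, and the failure probability is $O(D^2/n)$.
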